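# A SHORT CONSTRUCTION OF DIAGONAL STATIONARY POINTS OF THE BETHE FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siudem and Świątek proved that the Bethe functional of the zero-field Ising ferromagnet on a square torus has a single stationary point when $\tanh J\le 1/3$, and that when $\tanh J>1/3$ large tori carry stationary points with means of both signs. We give a short, self-contained proof of this theorem. A small sine wave is a subsolution of the stationarity equations, and a maximal odd subsolution is a solution. The argument applies to every side length $n\ge 3$ with $4\tanh J\,\cos(2\pi/n)>1+3\tanh^2J$.

*Key words and phrases.* Bethe approximation, Ising model, belief propagation, subsolutions.

## 1. Introduction

The marginals of a large graphical model can seldom be computed exactly, and are often estimated by belief propagation. The fixed points of that algorithm correspond to the stationary points of the Bethe functional, see [12]. It is therefore natural to ask whether a homogeneous model can have inhomogeneous stationary points.

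Let $G=(V,E)$ be a finite graph and let $\mathcal N(i)$ be the set of neighbors of a site $i$. A *pseudo-marginal* $b$ consists of strictly positive probability distributions $b_i$ on $\{\pm1\}$, one for each site, and $b_{ij}$ on $\{\pm1\}^2$, one for each edge, such that $b_{ij}$ has marginals $b_i$ and $b_j$. For the Ising model with coupling $J>0$ and no external field, the Bethe functional is
$$
H_G(b)=\sum_{\{i,j\}\in E}\ \sum_{s,t=\pm1}b_{ij}(s,t)\big[Jst-\ln b_{ij}(s,t)\big]+\sum_{i\in V}\big(|\mathcal N(i)|-1\big)\sum_{s=\pm1}b_i(s)\ln b_i(s).
$$
Stationary points are taken in the space of pseudo-marginals. The numbers $b_i(1)$ are called the *singleton components* of $b$.

**1.1. The goal of this note.** Let $T_n$ be the nearest-neighbor graph on $\mathbb Z_n\times\mathbb Z_n$. Its *diagonals* are the sets $\{(p,q):p+q=\ell\}$, $\ell\in\mathbb Z_n$. We give a new proof of the main result of Siudem and Świątek [6, Theorem 1.1].

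**Theorem 1.1.** *Let $J>0$ and $\theta=\tanh J$.*

1. *If $\theta\le1/3$, then $H_{T_n}$ has exactly one stationary point, and all its singleton components equal $1/2$.*
2. *If $\theta>1/3$, there is $n(J)$ such that for each $n\ge n(J)$ the functional $H_{T_n}$ has a stationary point whose singleton components are constant on diagonals and take values both above and below $1/2$.*

The proof shows that one can take for $n(J)$ the least $n\ge3$ such that
$$
4\theta\cos(2\pi/n)>1+3\theta^2. \tag{1}
$$
The construction in [6] has period divisible by $4$, whereas ours needs no divisibility condition. We do not claim that (1) is necessary. Stability, which is studied numerically in [6], is not considered here.

**1.2. Relation to earlier work.** The only earlier proof of the second claim that we know is the one in [6], from which we take the idea of an odd profile constant on diagonals. That proof defines a neighbor average function by inverting the mean map of a five-spin model, and derives its monotonicity from the FKG inequality. It then proves a global inequality between this function and the arithmetic mean ([6], Theorem 3.3 and Appendix B), and ends with a shooting argument. None of these steps is needed below. We solve one scalar equation on one edge, and use only that the resulting function is odd, bounded and monotone, together with its derivative at the origin.

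The material of Section 2 is known, and is proved here for completeness. Proposition 1 is the Ising case of the correspondence in [12]. The elimination of edge variables goes back to Welling and Teh [11]. The monotonicity and the bound in Lemma 2.1 appear in other coordinates in Weller and Jebara [10], and the linearization amounts to the Hessian studied in [3, 9]. A recent account of these facts is given by Watanabe [8, Section 2]. Our proof of the first claim is the usual contraction estimate, see [4] and compare [7].

For the second claim we borrow Perron's method of maximal subsolutions [5]. Starting from a small multiple of an eigenfunction is a standard device for semilinear elliptic equations, and so is odd reflection; see [1] for a construction by subsolutions and reflection. Order arguments have also been applied to belief propagation with non-negative messages, for instance in [2]. What this note adds is the observation that, in the site variables, Perron's method produces the sign-changing points of [6].

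**1.3. Plan of the note.** Section 2 derives the stationarity equations on an arbitrary graph. The first claim of Theorem 1.1 is proved in Section 3 and the second in Section 4.

## 2. Stationary points on a general graph

Put
$$
g(x)=\frac12\ln\frac{\cosh(x+J)}{\cosh(x-J)}=\operatorname{artanh}(\theta\tanh x).
$$
This function is smooth and odd, and
$$
|g(x)|<J,\qquad 0<g'(x)=\theta\,\frac{1-\tanh^2x}{1-\theta^2\tanh^2x}\le\theta, \tag{2}
$$
with $g'(x)=\theta$ exactly when $x=0$.

**2.1. The stationarity equations.** The unknowns will be a real number $h_i$ for each site and a real number $x_{ij}$ for each ordered pair of neighbors.

**Proposition 1.** *The stationary points of $H_G$ are exactly the systems of probability distributions*
$$
b_i(s)\propto e^{h_is},\qquad b_{ij}(s,t)\propto e^{Jst+x_{ij}s+x_{ji}t} \tag{3}
$$
*such that, for every site $i$,*
$$
h_i=x_{ij}+g(x_{ji})\quad\text{for all } j\in\mathcal N(i), \tag{4}
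$$
$$
h_i=\sum_{j\in\mathcal N(i)}g(x_{ji}). \tag{5}
$$

*Proof.* For distributions of the form (3),
$$
\sum_t b_{ij}(s,t)\propto e^{x_{ij}s}\cosh(x_{ji}+Js)\propto e^{(x_{ij}+g(x_{ji}))s}.
$$
So they form a pseudo-marginal if and only if (4) holds.

The space of all pseudo-marginals is parametrized by
$$
b_i(s)=\tfrac12(1+m_is),\qquad b_{ij}(s,t)=\tfrac14(1+m_is+m_jt+c_{ij}st),
$$
with $(m_i),(c_{ij})$ in an open set. Expanding logarithms in the bases $1,s$ and $1,s,t,st$, we can also write any pseudo-marginal in the form (3), with $J$ replaced by a number $K_{ij}$ on each edge. Differentiation gives
$$
\frac{\partial H_G}{\partial c_{ij}}=J-\frac14\sum_{s,t}st\ln b_{ij}(s,t)=J-K_{ij},
$$
and in the same way
$$
\frac{\partial H_G}{\partial m_i}=\big(|\mathcal N(i)|-1\big)h_i-\sum_{j\in\mathcal N(i)}x_{ij}=\sum_{j\in\mathcal N(i)}(h_i-x_{ij})-h_i .
$$
The derivatives in $c_{ij}$ vanish if and only if $b$ has the form (3). In that case (4) holds, and the vanishing of the derivatives in $m_i$ becomes (5). $\square$

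**2.2. Elimination of the edge variables.** Equations (4) can be solved one edge at a time.

**Lemma 2.1.** *For all real $h,h'$ the system*
$$
x+g(y)=h,\qquad y+g(x)=h' \tag{6}
$$
*has a unique solution $(x,y)$. The function $u(h,h'):=g(y)$ is smooth and increasing in $h'$. It satisfies $|u|<J$ and $u(-h,-h')=-u(h,h')$, and near the origin*
$$
u(h,h')=\frac{\theta(h'-\theta h)}{1-\theta^2}+o(|h|+|h'|). \tag{7}
$$

*Proof.* Eliminating $x$ leaves
$$
y+g(h-g(y))=h'.
$$
By (2), the derivative of the left-hand side in $y$ is at least $1-\theta^2>0$. Hence there is a unique solution $y$. It increases with $h'$, and it is smooth in $(h,h')$ by the implicit function theorem. Since $g$ is odd, $y$ changes sign when both $h$ and $h'$ do. The linearized equation at the origin is $y+\theta(h-\theta y)=h'$, that is, $y=(h'-\theta h)/(1-\theta^2)$. All claims about $u=g(y)$ now follow from the properties of $g$. $\square$

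**Corollary 1.** *If real numbers $(h_i)_{i\in V}$ satisfy*
$$
h_i=\sum_{j\in\mathcal N(i)}u(h_i,h_j)\quad\text{for all } i, \tag{8}
$$
*then $H_G$ has a stationary point with $b_i(1)=\frac12(1+\tanh h_i)$.*

*Proof.* Let $(x_{ij},x_{ji})$ solve (6) with $(h,h')=(h_i,h_j)$. This is unambiguous, since exchanging $i$ and $j$ only exchanges the two equations. Then (4) holds, and (8) is (5). $\square$

## 3. The case of weak coupling

**Proof of Theorem 1.1 for $\theta\le1/3$.** At a stationary point, (4) and (5) give
$$
x_{ij}=\sum_{k\in\mathcal N(i)\setminus\{j\}}g(x_{ki}),
$$
and on $T_n$ this sum has at most three terms. If $M=\max|x_{ij}|$ were positive, (2) would give
$$
M\le3g(M)<3\theta M\le M.
$$
So all $x_{ij}$ vanish, and by (5) so do all $h_i$. Conversely, these values satisfy (4) and (5). Thus there is exactly one stationary point, and it has $b_i(1)=1/2$ for all $i$. $\square$

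## 4. Diagonal stationary points

It remains to prove the following.

**Proposition 2.** *If $n\ge3$ satisfies (1), then equations (8) on $T_n$ have a solution which is constant on diagonals and takes both signs.*

Indeed, $4\theta-1-3\theta^2=(3\theta-1)(1-\theta)$ is positive when $\theta>1/3$, and for $n\ge3$ the number $\cos(2\pi/n)$ increases to $1$. Hence (1) holds for all $n$ from some $n(J)$ on. Proposition 2 and Corollary 1 then give the second claim of Theorem 1.1.

**4.1. Construction.** We look for a solution $h_{(p,q)}=z_{p+q}$, where $z:\mathbb Z_n\to\mathbb R$ is *odd*, meaning $z_{-\ell}=-z_\ell$. A site on diagonal $\ell$ has two neighbors on each of the diagonals $\ell\pm1$. So (8) says that all the numbers
$$
D_\ell(z):=2u(z_\ell,z_{\ell-1})+2u(z_\ell,z_{\ell+1})-z_\ell
$$
vanish.

Let $I=\{\ell:0<\ell<n/2\}$. An odd function is determined by its values on $I$, and these can be chosen freely. Since $u$ is odd, $D(z)$ is odd whenever $z$ is. It therefore suffices to find an odd $z$ with $z_\ell>0$ and $D_\ell(z)=0$ for all $\ell\in I$.

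**4.2. Proof of Proposition 2.** Let $v_\ell=\sin(2\pi\ell/n)$. This function is odd and positive on $I$, and $v_{\ell-1}+v_{\ell+1}=2\cos(2\pi/n)\,v_\ell$. By (7),
$$
D_\ell(\varepsilon v)=\frac{4\theta\cos(2\pi/n)-1-3\theta^2}{1-\theta^2}\,\varepsilon v_\ell+o(\varepsilon).
$$
By (1), we can fix $\varepsilon>0$ so small that $D_\ell(\varepsilon v)>0$ for all $\ell\in I$. Consider the set of subsolutions
$$
S=\{z\text{ odd}:\ z_\ell\ge\varepsilon v_\ell\ \text{ and }\ D_\ell(z)\ge0\ \text{ for all }\ell\in I\}.
$$
It contains $\varepsilon v$ and is closed. It is bounded, because $D_\ell(z)\ge0$ and $|u|<J$ imply $z_\ell<4J$. Hence some $z\in S$ maximizes $\sum_{\ell\in I}z_\ell$.

Suppose that $D_k(z)>0$ for some $k\in I$. Raise $z_k$ and lower $z_{-k}$ by the same positive amount, small enough that $D_k$ stays positive. For any other $\ell\in I$ we have $3\le k+\ell\le n-2$, so none of $\ell-1,\ell,\ell+1$ equals $-k$ modulo $n$. Thus $z_\ell$ is unchanged and $z_{\ell\pm1}$ do not decrease. Since $u$ is increasing in its second argument, $D_\ell$ does not decrease. The modified function therefore lies in $S$ and has a larger sum, which is a contradiction.

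So $D_\ell(z)=0$ and $z_\ell\ge\varepsilon v_\ell>0$ for all $\ell\in I$. This proves Proposition 2 and completes the proof of Theorem 1.1. $\square$
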